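# Low-rank approximated Kalman–Bucy filters with rank below the number of unstable modes using a detuned Oja flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-rank approximated Kalman–Bucy filter couples a small Riccati equation with the Oja flow, whose speed is set by a parameter $\varepsilon$. Under a spectral gap at the rank $r$, bounded error requires $r$ to reach the number of unstable eigenvalues, and $\varepsilon$ affects only the transient. This study asks what $\varepsilon$ does when there is no gap, for linear time-invariant systems with positive definite process noise. We show that the flow can then sweep one direction across many unstable modes. For every system matrix, we derive from its Jordan structure two lower bounds on the rank, one for all initial values and one for almost all. Both are attained if the output matrix is injective on the unstable subspace, the process noise is sufficiently inflated, and $\varepsilon$ is small. For detectable dissipative systems, no inflation or injectivity is needed: for almost every initial value and small $\varepsilon$, the minimal rank is the largest multiplicity of an undamped eigenvalue. For every $\varepsilon\ne1$, we also find an open set of stable systems on which the filter diverges. For isotropic systems with simple spectrum, a tuned filter approaches the least error achievable by any rank-$r$ gain.

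## I. Introduction

The Kalman–Bucy filter [1] propagates an $n\times n$ covariance matrix, which is expensive for large systems. Bonnabel and Sepulchre [2] restricted this matrix to an $r$-dimensional subspace moved by Oja's principal component flow [3]. Yamada and Ohki [4] modified their Riccati equation, and we call the result the low-rank approximated Kalman–Bucy (LRKB) filter. Tsuzuki and Ohki [5] analyzed it for a general system matrix $A$ under the gap condition $\mathrm{Re}\,\lambda_r(A)>\mathrm{Re}\,\lambda_{r+1}(A)$. They found that it is stable exactly when $r\ge r'$, where $r'$ is the number of unstable eigenvalues.

Global convergence of the Oja flow under a gap was subsequently proved in [6], [7]. The latter also shows that a gap at an index larger than $r$ drives the flow into the corresponding dominant subspace. Nobile and Trigo Trindade [8] derived the filter with $\varepsilon=1$ from dynamical low-rank approximation, and Ohki [9] used a small $\varepsilon$ to track a time-varying dominant subspace that is separated by a gap. Related filters for time-varying and chaotic systems [10]–[12] also assign one direction to each unstable or neutral mode. To our knowledge, all existing guarantees for the LRKB filter require $r\ge r'$.

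The gap condition fails whenever $r$ splits a complex conjugate pair. For a lossless system it fails at every $r<n$. The Oja flow then generally keeps rotating, at $1/\varepsilon$ times the speed of the plant. We call it *detuned* when $\varepsilon\neq1$ and ask: **does a detuned filter still need one direction per unstable mode, and if not, how many does it need?** Our contributions are the following.

1. For every $A$, we compute the ranks at which some, or almost every, solution of the Oja flow sweeps the unstable subspace (Theorem 1). Sweeping is necessary for bounded error. It is sufficient for large inflation and small $\varepsilon$ if the output matrix is injective on the swept subspace (Theorem 2).
2. If $A+A^\top\le0$, detectability suffices for the uninflated filter to attain the minimal rank, for almost every initial value and small $\varepsilon$ (Theorem 3). Thus rank one and a single sensor can handle arbitrarily many undamped modes with distinct frequencies.
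3. For each $\varepsilon\ne1$, the condition $r\ge r'$ is neither necessary nor sufficient. Both failures occur on open sets of systems (Theorem 4).
4. For isotropic systems with simple spectrum, we determine the least error of rank-$r$ gains and approach it with an LRKB filter (Theorem 5). In the lossless case, it is $\sqrt{n/r}$ times the Kalman–Bucy error.

We rely on several classical ideas: the Jordan decomposition of linear flows on Grassmannians [13], [14], persistent excitation [15], and averaging [16]. Theorem 5 follows the pattern of the sensor scheduling result [17], where an information-matrix bound is approached by fast switching.

Section II defines the filter, and Section III treats the Oja flow without a gap. Sections IV and V concern the boundedness and the size of the error. Section VI concludes.

*Notation.* We write $\mathrm{St}(r,n)=\{U\in\mathbb R^{n\times r}\mid U^\top U=I_r\}$, and "almost every" refers to its uniform measure. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\dagger$ is the Hermitian conjugate, and $\mathcal L^{\mathbb C}$ is the complexification of a subspace $\mathcal L$. Eigenvalues are ordered by decreasing real part, and $\lambda$ is *unstable* if $\mathrm{Re}\,\lambda\ge0$. The generalized eigenspace of $A$ at $\lambda$ is $\mathcal X_\lambda\subset\mathbb C^n$, with spectral projection $\pi_\lambda$. The real invariant subspace of the unstable eigenvalues is $\mathcal X_u$, and $r'=\dim\mathcal X_u$.

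## II. Preliminary: the low-rank filter and stability criteria

### A. Low-rank approximated Kalman–Bucy filter

Consider
$$\dot x=Ax+Gw,\qquad y=Cx+Hv,$$
where $x\in\mathbb R^n$, $y\in\mathbb R^p$, and $w,v$ are independent standard white noises. Throughout, $HH^\top>0$ and $Q:=GG^\top>0$. Let $q$ be the smallest eigenvalue of $Q$, and put $D=(HH^\top)^{-1/2}C$ and $S=D^\top D$.

A continuous deterministic gain $K(t)\in\mathbb R^{n\times p}$ defines the estimator
$$\dot{\tilde x}=A\tilde x+K(HH^\top)^{-1/2}(y-C\tilde x).$$
With $F=A-KD$, its error covariance satisfies
$$\dot V=FV+VF^\top+Q+KK^\top. \tag{1}$$
In particular, $V(t)>0$ for $t>0$. Completing the square gives
$$\dot V=AV+VA^\top+Q-VSV+(K-VD^\top)(K-VD^\top)^\top. \tag{2}$$

The LRKB filter uses $K=PD^\top$ with $P=URU^\top$, so that $F=A-PS$. Here
$$\varepsilon\dot U=(I_n-UU^\top)AU,\qquad U(0)\in\mathrm{St}(r,n), \tag{3}$$
$$\dot R=A_UR+RA_U^\top+\kappa\,U^\top QU-RU^\top SUR,\qquad R(0)>0, \tag{4}$$
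with $A_U=U^\top AU$ and $\varepsilon>0$. The solutions satisfy $U(t)\in\mathrm{St}(r,n)$ and $R(t)>0$ for all $t\ge0$.

The filter of [4], [5] has $\kappa=1$, and we call $\kappa>1$ *inflation*. Dividing (4) by $\kappa$ shows that inflation gives the same $F$ as the uninflated filter with $H/\sqrt\kappa$ and $R(0)/\kappa$. Stability for large inflation therefore also means stability of the original filter for small observation noise.

**Remark 1.** We assume $Q>0$ because controllability of $(A,G)$ need not pass to $(A_U,U^\top G)$, contrary to [5, Prop. 6]. An example is $A=\left[\begin{smallmatrix}0&1\\0&-1\end{smallmatrix}\right]$, $G=\mathrm{diag}(0,1)$, $U=[1\ \ 0]^\top$.

### B. Stability criteria

A bounded continuous $F(t)$ is *uniformly exponentially stable* (UES) if its transition matrix obeys $\|\Phi(t,t')\|\le ce^{-\mu(t-t')}$ for $t\ge t'\ge0$, with $\mu>0$. Variation of constants and Gronwall's inequality give three standard facts.

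- If $F$ is UES and $K$ is bounded, then $V$ is bounded.
- A perturbation of $F$ that tends to zero preserves UES.
- If a fixed subspace is invariant under every $F(t)$, and both the restriction and the quotient are UES, then $F$ is UES.

The next two lemmas are also elementary.

**Lemma 1.** Given $X>0$ and $b,\gamma>0$, there are $h_0,c,\mu>0$ with the following property. Suppose that for some $h\in(0,h_0]$ and all $t\ge t_0$,
$$\|F(t)\|\le b,\qquad \frac1h\int_t^{t+h}(XF+F^\top X)\,dt'\le-\gamma I.$$
Then $\|\Phi(t,t')\|\le ce^{-\mu(t-t')}$ for $t\ge t'\ge t_0$.

*Proof.* Let $\dot z=Fz$ and $bh\le1$. On $[t,t+h]$ we have $\|z(t')-z(t)\|\le2bh\|z(t)\|$. The increment of $z^\top Xz$ over this interval is therefore at most $(-\gamma h+c_1h^2)\|z(t)\|^2$, where $c_1$ depends only on $X$ and $b$. Take $h_0=\min\{1/b,\gamma/(2c_1)\}$ and iterate. ∎

**Lemma 2.** Let $\rho(t)$ be the largest or the smallest eigenvalue of $R(t)$. For almost every $t$, there is a unit vector $u\in\mathrm{im}\,U(t)$ such that
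$$\dot\rho=2\rho\,u^\top Au+\kappa\,u^\top Qu-\rho^2u^\top Su. \tag{5}$$

*Proof.* The function $\rho$ is locally Lipschitz. At a point $t$ of differentiability, take a corresponding unit eigenvector $\xi$. Since $\rho(\cdot)-\xi^\top R(\cdot)\xi$ has an extremum at $t$, we get $\dot\rho=\xi^\top\dot R\xi$. Put $u=U(t)\xi$. ∎

## III. Limit sets of the Oja flow without a spectral gap

Write the real Jordan decomposition as $A=A_E+A_H+A_N$. On $\mathcal X_\lambda$, the matrices $A_E$ and $A_H$ act as $i\,\mathrm{Im}\,\lambda$ and $\mathrm{Re}\,\lambda$, and $A_N$ is nilpotent. The three matrices are real and commute. The closure $\mathbb T$ of $\{e^{A_E\tau}\mid\tau\in\mathbb R\}$ is a compact group. Put $\mathcal L_0=\mathrm{im}\,U(0)$.

### A. The swept subspace

The two propositions below describe the phase portrait studied in [13], [14]. We prove them in the form needed here.

**Proposition 1.** The limit $\mathcal L_\infty=\lim_{\tau\to\infty}e^{(A_H+A_N)\tau}\mathcal L_0$ exists and is invariant under $A_H$ and $A_N$. If $\Pi(\tau)$ is the orthogonal projection onto $e^{A_E\tau}\mathcal L_\infty$, then
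$$U(t)U(t)^\top-\Pi(t/\varepsilon)\to0\quad(t\to\infty). \tag{6}$$

*Proof.* Since $A_H+A_N$ has real spectrum, a Plücker vector of $e^{(A_H+A_N)\tau}\mathcal L_0$ is a finite sum $\sum e^{\beta\tau}\tau^k\xi_{\beta,k}$ with real $\beta$. Its direction converges to that of the leading nonzero coefficient. The limit subspace is a fixed point of the flow, so it is invariant under $A_H+A_N$. It is then invariant under $A_H$ and $A_N$, which are polynomials in their sum.

Equation (3) reads $\varepsilon\dot U=AU-UA_U$, so $\mathrm{im}\,U(t)=e^{At/\varepsilon}\mathcal L_0$. Now (6) follows because $\mathbb T$ acts equicontinuously on the Grassmannian. ∎

Define the *swept subspace* $\mathcal W$ as the smallest $A$-invariant subspace containing $\mathcal L_\infty$. It does not depend on $\varepsilon$. The invariance in Proposition 1 gives
$$\mathcal W=\sum_{k\ge0}A_E^k\mathcal L_\infty,\qquad \mathcal W^{\mathbb C}=\bigoplus_\lambda\pi_\lambda\mathcal L_\infty^{\mathbb C}. \tag{7}$$
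We call $U(0)$ *sweeping* if $\mathcal W\supset\mathcal X_u$. Equivalently, $\pi_\lambda\mathcal L_\infty^{\mathbb C}=\mathcal X_\lambda$ for every unstable $\lambda$.

To describe the typical limit, fix a Jordan basis compatible with complex conjugation. In a chain $z,A_Nz,\dots,A_N^{\ell-1}z$ at $\lambda$, give $A_N^kz$ the label $(\mathrm{Re}\,\lambda,\ 2k-\ell+1)$. The basis vectors with a common label span the complexification of a real $A_E$-invariant subspace. List these real subspaces as $\mathcal Z_1,\mathcal Z_2,\dots$ in decreasing lexicographic order of their labels. Write $\mathcal Z_{<j}$ and $\mathcal Z_{>j}$ for the sums of those before and after $\mathcal Z_j$.

**Proposition 2.** Let $r=\dim\mathcal Z_{<j}+l$ with $1\le l\le\dim\mathcal Z_j$. For almost every $U(0)$,
$$\mathcal L_\infty=\mathcal Z_{<j}\oplus\mathcal Y,$$
where $\mathcal Y$ is an $l$-dimensional subspace of $\mathcal Z_j$. The distribution of $\mathcal Y$ is absolutely continuous on the Grassmannian.

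*Proof.* Equip each Jordan chain of length $\ell$ with the $\ell$-dimensional irreducible representation of $SL_2(\mathbb R)$ whose raising operator is $A_N$ and whose weight vectors are the chain vectors. The direct sum is a real representation that commutes with $A_H$. Apply it to the identity
$$\begin{bmatrix}1&\tau\\0&1\end{bmatrix}=\begin{bmatrix}1&0\\ \tau^{-1}&1\end{bmatrix}\begin{bmatrix}\tau&0\\0&\tau^{-1}\end{bmatrix}\begin{bmatrix}0&1\\-1&0\end{bmatrix}\begin{bmatrix}1&0\\ \tau^{-1}&1\end{bmatrix}.$$
This yields
$$e^{(A_H+A_N)\tau}=M(\tau)\Delta(\tau)JM(\tau),$$
where $M(\tau)\to I$, $J$ is constant and invertible, and $\Delta(\tau)$ acts as $e^{\beta\tau}\tau^k$ on the subspace labeled $(\beta,k)$.

Use a basis adapted to $\mathcal Z_1,\mathcal Z_2,\dots$. For almost every $\mathcal L_0$, the subspace $J\mathcal L_0$ is a graph over the first $r$ coordinates. Relative to $\mathcal Z_{<j}\oplus\mathcal Z_j\oplus\mathcal Z_{>j}$, it is the image of
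$$\begin{bmatrix}I&0\\ *&Y\\ *&*\end{bmatrix},\qquad Y=\begin{bmatrix}I_l\\Y'\end{bmatrix},$$
where the entries of $Y'$ are among the coordinates of the graph chart. For large $\tau$, the subspace $JM(\tau)\mathcal L_0$ has a matrix of the same form that converges to this one.

Multiply that matrix on the left by $\Delta(\tau)$, and on the right by the inverse of the leading $r\times r$ block of $\Delta(\tau)$. The starred blocks tend to zero, and the other blocks are unchanged. Hence $\mathcal Y=\mathrm{im}\,Y$. ∎

### B. Rank required for sweeping

Suppose $r'\ge1$. Let $b_j(\lambda)$ be the number of Jordan blocks at $\lambda$ of size at least $j$. Let $\alpha$ be the smallest real part of an unstable eigenvalue, and let $d$ be the largest block size on the line $\mathrm{Re}\,\lambda=\alpha$. Define
$$r_{\min}=\sum_{\beta\ge0}\ \sum_{j\ge1}\ \max_{\mathrm{Re}\,\lambda=\beta}b_j(\lambda), \tag{8}$$
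$$r_{\rm gen}=r'-\sum_{\mathrm{Re}\,\lambda=\alpha}b_d(\lambda)+\max_{\mathrm{Re}\,\lambda=\alpha}b_d(\lambda). \tag{9}$$
Here $\lambda$ runs over the distinct eigenvalues and $\beta$ over their distinct real parts. Replacing the maximum by a sum in either formula would give $r'$.

**Theorem 1.** Let $A$ be any real square matrix with $r'\ge1$.

1. A sweeping $U(0)\in\mathrm{St}(r,n)$ exists if and only if $r\ge r_{\min}$.
2. If $r\ge r_{\rm gen}$, almost every $U(0)$ is sweeping. If $r<r_{\rm gen}$, almost no $U(0)$ is sweeping.

*Proof.* 1) Let $U(0)$ be sweeping. By Proposition 1, $\mathcal L_\infty=\bigoplus_\beta\mathcal M_\beta$, where $\mathcal M_\beta\subset\ker(A_H-\beta I)$ is $A_N$-invariant. If $\mathrm{Re}\,\lambda=\beta\ge0$, then $\pi_\lambda$ maps $\mathcal M_\beta^{\mathbb C}$ onto $\mathcal X_\lambda$ and commutes with $A_N$. It therefore induces surjections
$$A_N^{j-1}\mathcal M_\beta^{\mathbb C}/A_N^j\mathcal M_\beta^{\mathbb C}\ \longrightarrow\ A_N^{j-1}\mathcal X_\lambda/A_N^j\mathcal X_\lambda .$$
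The target has dimension $b_j(\lambda)$. Maximizing over $\lambda$ and summing over $j$ and $\beta$ gives $r\ge r_{\min}$.

Conversely, let $z_k(\lambda)$ generate the $k$th longest chain at $\lambda$, with $z_k(\bar\lambda)=\overline{z_k(\lambda)}$. Set $z_k(\lambda)=0$ if there is no such chain. The vectors $z_{\beta,k}=\sum_{\mathrm{Re}\,\lambda=\beta}z_k(\lambda)$ are real. Put
$$\mathcal L=\mathrm{span}\{A_N^{j-1}z_{\beta,k}\mid\beta\ge0,\ j,k\ge1\}\subset\mathcal X_u. \tag{10}$$
A spanning vector is nonzero only if $k\le\max_{\mathrm{Re}\,\lambda=\beta}b_j(\lambda)$, so $\dim\mathcal L\le r_{\min}$. Moreover, $\mathcal L$ is invariant under $A_H$ and $A_N$, and $\pi_\lambda\mathcal L^{\mathbb C}=\mathcal X_\lambda$ for every unstable $\lambda$. If $\mathcal L_0\supset\mathcal L$, then $\mathcal L_\infty\supset\mathcal L$, and $U(0)$ is sweeping.

2) We have $\mathcal X_u=\mathcal Z_{<\nu}\oplus\mathcal Z_\nu$, where $\mathcal Z_\nu$ has the label $(\alpha,1-d)$. On $\mathcal Z_\nu$, the diagonalizable matrix $A_E$ has the eigenvalue $i\,\mathrm{Im}\,\lambda$ with multiplicity $b_d(\lambda)$, for $\mathrm{Re}\,\lambda=\alpha$. Thus
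$$r_{\rm gen}=\dim\mathcal Z_{<\nu}+\max_{\mathrm{Re}\,\lambda=\alpha}b_d(\lambda).$$

Apply Proposition 2 and (7). Sweeping holds if $j>\nu$ and fails if $j<\nu$. If $j=\nu$, it is equivalent to controllability of $(A_E|_{\mathcal Z_\nu},Y)$. By the Popov–Belevitch–Hautus test, this holds for almost every $\mathcal Y$ when $l$ is at least the largest multiplicity, and for no $\mathcal Y$ otherwise. ∎

**Remark 2.** For a generic $A$, the eigenvalues are simple and only conjugates share a real part. Then $r_{\min}$ counts each unstable conjugate pair once. Also, $r_{\rm gen}=r'-1$ if the least unstable eigenvalue is nonreal, and $r_{\rm gen}=r'$ otherwise. At the other extreme, suppose the unstable eigenvalues are simple and lie on one vertical line. Then $r_{\min}=r_{\rm gen}=1$, however large $r'$ is.

## IV. Boundedness of the estimation error

### A. General systems

**Theorem 2.**

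1. If $U(0)$ is not sweeping, then $V$ is unbounded, for all $C,H,\kappa,\varepsilon$ and $R(0)$.
2. Suppose that $U(0)$ is sweeping and $C$ is injective on $\mathcal W$. For every sufficiently large $\kappa$, there is $\varepsilon_0>0$ such that $F$ is UES and $V$ is bounded for all $\varepsilon\le\varepsilon_0$ and all $R(0)>0$.

*Proof.* 1) The map induced by $A$ on $\mathbb R^n/\mathcal W$ has an unstable eigenvalue $\lambda$. Hence there is a unit vector $z\in\mathbb C^n$, orthogonal to $\mathcal W$, with $z^\dagger A=\lambda z^\dagger$. By (6), $z^\dagger U(t)\to0$.

Suppose that $V$ is bounded. Integrating the trace of (2) shows that $\int_t^{t+1}\|K\|^2dt'$ is bounded in $t$. Since $K=UU^\top K$, equation (1) gives
$$\frac d{dt}z^\dagger Vz\ \ge\ q-2\|z^\dagger U\|\,\|K\|\,\|DV\|.$$
The integral of the last term over $[t,t+1]$ tends to zero. Thus $z^\dagger Vz\to\infty$, a contradiction.

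2) Let the columns of $Z$ be an orthonormal basis of $\mathcal W$. Put $A_1=Z^\top AZ$, $P_1=Z^\top PZ$ and $S_1=Z^\top SZ$. Choose $s_0>0$ with $S_1\ge2s_0I$.

We first bound $R$. By (6), all unit vectors $u\in\mathrm{im}\,U(t)$ satisfy $u^\top Su\ge s_0$ for large $t$. Lemma 2 then gives, for both extreme eigenvalues,
$$-2\|A\|\rho+\kappa q-\|S\|\rho^2\ \le\ \dot\rho\ \le\ 2\|A\|\rho+\kappa\|Q\|-s_0\rho^2 .$$
Let $\rho_-$ be half the positive root of the left side, and $\rho_+$ twice the positive root of the right side. Then $\rho_-I\le R(t)\le\rho_+I$ for large $t$. These constants do not depend on $\varepsilon$ or $R(0)$, and $\rho_-\to\infty$ as $\kappa\to\infty$.

By (6), $F-(A-ZP_1Z^\top S)\to0$. The matrix in parentheses leaves $\mathcal W$ invariant. Its quotient is constant, and it is Hurwitz because $\mathcal W\supset\mathcal X_u$. It remains to show that its restriction $F_1=A_1-P_1S_1$ is UES.

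For each $g\in\mathbb T$, the subspaces $e^{A_E\tau}g\mathcal L_\infty$ with $\tau\in[0,1]$ span $g\mathcal W=\mathcal W$, by (7). The integral of their orthogonal projections is thus positive definite on $\mathcal W$. By compactness of $\mathbb T$, it is at least $2\mu_0I$ there, with $\mu_0>0$ independent of $g$. Hence, for large $t$,
$$\frac1\varepsilon\int_t^{t+\varepsilon}(S_1F_1+F_1^\top S_1)\,dt'\le S_1A_1+A_1^\top S_1-2\rho_-\mu_0S_1^2 .$$
For large $\kappa$, the right side is at most $-I$. Apply Lemma 1 with $X=S_1$, $\gamma=1$, $h=\varepsilon$ and $b=\|A\|+\rho_+\|S\|$. ∎

**Corollary 1.** Suppose that $r'\ge1$ and $C$ is injective on $\mathcal X_u$. The least rank for which some $U(0),\kappa,\varepsilon$ give bounded error is $r_{\min}$. The least rank for which almost every $U(0)$ admits such $\kappa,\varepsilon$ is $r_{\rm gen}$.

*Proof.* The lower bounds follow from Theorem 1 and part 1 of Theorem 2. For $\mathcal L_0$ given by (10), and for almost every $U(0)$ of rank $r_{\rm gen}$, we have $\mathcal W=\mathcal X_u$. Part 2 of Theorem 2 therefore applies. ∎

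**Remark 3.** Any saving in rank requires detuning. For $\varepsilon=1$, the usual obstruction to filtering on too small a subspace applies (cf. [10], [11]). If $r<r'$, choose $z_0\ne0$ in the unstable subspace of $A^\top$ and orthogonal to $\mathcal L_0$. Then $z=e^{-A^\top t}z_0$ stays orthogonal to $\mathrm{im}\,U(t)$, so $\frac d{dt}z^\top Vz=z^\top Qz$. A bounded $V$ would force $z^\top Vz$ to grow exponentially, whereas $z$ grows at most polynomially.

### B. Dissipative systems with arbitrary sensors

Suppose now that $A+A^\top\le0$, as for a passive linear network or structure written in energy coordinates. If $Az=i\omega z$, then $z^\dagger(A+A^\top)z=0$, and hence $A^\top z=-i\omega z$. It follows that $\mathcal X_u$ and $\mathcal X_u^\perp$ are both invariant, $\Omega:=A|_{\mathcal X_u}$ is skew-symmetric, and $A$ is Hurwitz on $\mathcal X_u^\perp$.

Let $m$ be the largest multiplicity of an eigenvalue of $\Omega$, and let $m_0=\dim\ker A$. Then $r_{\min}=r_{\rm gen}=m\le(r'+m_0)/2$.

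**Lemma 3.** Let $1\le m\le r\le(r'+m_0)/2$. For almost every $U(0)$, there is an orthonormal basis matrix $Y_0$ of $\mathcal L_\infty\subset\mathcal X_u$ with the following properties, where $B=Y_0^\top AY_0$.

1. $U(\varepsilon\tau)-Y(\tau)\to0$ as $\tau\to\infty$, where $Y(\tau)=e^{A\tau}Y_0e^{-B\tau}$.
2. If $i\omega_j$ and $i\eta_k$ list the distinct eigenvalues of $\Omega$ and $B$, then the numbers $\omega_j-\eta_k$ are pairwise distinct.

*Proof.* For almost every $U(0)$, the orthogonal projection of $\mathcal L_0$ onto $\mathcal X_u$ has dimension $r$. It then equals $\mathcal L_\infty$, and the convergence in (6) is exponential. By rotation invariance, $\mathcal L_\infty$ is uniformly distributed on the Grassmannian of $\mathcal X_u$.

1) Begin with any orthonormal basis matrix $Y_0$ of $\mathcal L_\infty$. Since $B$ is skew-symmetric, $Y^\top Y=I$ and $Y^\top AY=B$. Thus $Y$ solves (3) with unit speed, as does $\hat U(\tau)=U(\varepsilon\tau)$. Therefore
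$$\frac d{d\tau}Y^\top\hat U=Y^\top A^\top(I-YY^\top)\hat U+Y^\top(I-\hat U\hat U^\top)A\hat U .$$
Both terms decay exponentially, so $Y^\top\hat U$ has a limit $\Theta$. Then $\hat U-Y\Theta\to0$, and $\Theta$ is orthogonal. Replace $Y_0$ by $Y_0\Theta$.

2) Consider
$$f=\prod_\delta\det(B\otimes I-I\otimes B-\delta I),$$
where $\delta$ runs over the nonzero differences of eigenvalues of $\Omega$. Property 2 holds whenever $f\ne0$. The function $f$ depends only on $\mathcal L_\infty$ and is analytic on the connected Grassmannian, so it suffices to find one point where $f\ne0$.

Decompose $\mathcal X_u$ orthogonally into $\ker A$ and invariant planes. The sum of $\ker A$ and one line from each plane has dimension $(r'+m_0)/2$. On any $r$-dimensional subspace of this sum, $B=0$ and $f\ne0$. ∎

We use the averaging theorem on infinite intervals [16, Thm. 5.5.1] in the following form. Let $f(x,\tau)$ be polynomial in $x$, with bounded continuous coefficients whose means over $[\tau_0,\tau_0+T]$ converge as $T\to\infty$, uniformly in $\tau_0\ge0$. Let $\bar f$ be the mean field. Suppose that $x(0)$ lies in the domain of attraction of an equilibrium of $\bar f$ with Hurwitz linearization. Then the solution of $\dot x=f(x,t/\varepsilon)$ converges to that of $\dot x=\bar f(x)$ as $\varepsilon\to0$, uniformly on $[0,\infty)$.

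**Theorem 3.** Suppose that $A+A^\top\le0$, $r'\ge1$, $(C,A)$ is detectable, and $\kappa=1$.

1. If $r<m$, then $V$ is unbounded for every initial value and every $\varepsilon$.
2. Let $m\le r\le(r'+m_0)/2$. For almost every $U(0)$ and every $R(0)>0$, there is $\varepsilon_0>0$ such that $F$ is UES and $V$ is bounded for all $\varepsilon\le\varepsilon_0$.

*Proof.* Part 1 follows from Theorems 1 and 2. For part 2, take a sweeping $U(0)$ that satisfies Lemma 3. Let $\pi_j$ and $p_k$ be the orthogonal spectral projections of $\Omega$ and $B$. Then
$$Y(\tau)=\sum_{j,k}e^{i(\omega_j-\eta_k)\tau}Y_{jk},\qquad Y_{jk}=\pi_jY_0p_k,$$
and the frequencies in this sum are distinct.

By Lemma 3, the coefficients of (4) have uniform means in $\tau=t/\varepsilon$. The averaged equation is
$$\dot R=BR+RB^\top+\bar Q-R\bar SR,\qquad \bar Q\ge qI,\quad \bar S=\sum_{j,k}Y_{jk}^\dagger SY_{jk}.$$
If $\xi^\dagger\bar S\xi=0$, each $Y_{jk}\xi$ lies both in $\ker C$ and in an eigenspace of $\Omega$. By detectability it vanishes, so $Y_0\xi=0$ and $\xi=0$. Hence $\bar S>0$.

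The classical Riccati theory [1] now shows that the averaged solution converges to some $\bar R>0$ with $B-\bar R\bar S$ Hurwitz. The averaging theorem gives
$$\lim_{\varepsilon\to0}\ \limsup_{t\to\infty}\|R(t)-\bar R\|=0. \tag{11}$$

The mean of $Y\bar RY^\top$ is
$$\bar P=\sum_{j,k}Y_{jk}\bar RY_{jk}^\dagger .$$
Each summand acts within one eigenspace of $\Omega$. Thus $\bar P$ vanishes on $\mathcal X_u^\perp$ and commutes with $\Omega$ on $\mathcal X_u$. If $z\in\mathcal X_u^{\mathbb C}$ and $z^\dagger\bar Pz=0$, then $z^\dagger\pi_jY_0=0$ for all $j$, and sweeping forces $z=0$. So $\bar P$ is positive definite on all of $\mathcal X_u$, although each $P(t)$ has rank $r$.

We claim that $\bar F=A-\bar PS$ is Hurwitz. It leaves $\mathcal X_u$ invariant and has a Hurwitz quotient. Let $\bar Fz=\lambda z$ with $0\ne z\in\mathcal X_u^{\mathbb C}$. Inverting $\bar P$ on $\mathcal X_u$, and noting that $\bar P^{-1}\Omega$ is skew-symmetric, we obtain
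$$(\mathrm{Re}\,\lambda)\,z^\dagger\bar P^{-1}z=-z^\dagger Sz .$$
If $\mathrm{Re}\,\lambda\ge0$, then $Cz=0$ and $Az=\lambda z$, contradicting detectability. This proves the claim.

Finally, choose $X>0$ with $X\bar F+\bar F^\top X=-2I$, and put $h=\sqrt\varepsilon$. A window of length $h$ has length $\varepsilon^{-1/2}$ in $\tau$. Lemma 3 and (11) therefore imply
$$\lim_{\varepsilon\to0}\ \limsup_{t\to\infty}\Big\|\frac1h\int_t^{t+h}F\,dt'-\bar F\Big\|=0 .$$
For small $\varepsilon$, Lemma 1 applies with $\gamma=1$ and $b=\|A\|+(\|\bar R\|+1)\|S\|$. The gain is bounded by (11), so $V$ is bounded. ∎

For example, let $A$ be skew-symmetric with simple spectrum, and let $C$ be one row with $(C,A)$ observable. At $\varepsilon=1$, the filter needs the full rank $n$ by Remark 3. For almost every $U(0)$ and small $\varepsilon$, it needs only one vector and a scalar Riccati equation.

### C. A fixed detuning

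The preceding results take $\varepsilon$ small. The rank condition in fact fails at every $\varepsilon\neq1$, and it fails in both directions.

**Theorem 4.** Fix $\varepsilon>0$ with $\varepsilon\ne1$, and let $\kappa=1$. Each of the following holds on a nonempty open set of controllable and observable systems $(A,G,C,H)$, for almost every $U(0)$ and every $R(0)>0$.

1. $(n,r',r)=(2,2,1)$, and $V$ is bounded.
2. $(n,r',r)=(4,0,3)$, and $\|V(t)\|$ grows exponentially.

*Proof.* Identify $\mathbb R^{2k}$ with $\mathbb C^k$ for $k=1,2$, and regard complex matrices as real-linear maps. For the two parts, take respectively
$$\hat A=1+2i,\quad C=\sqrt3;\qquad\qquad \hat A=\mathrm{diag}(-1+2i,\,-2-10i),\quad C=[\,1\ \ 20\,].$$
Let $\delta$ be the imaginary part of the last entry of $\hat A$, and set
$$\sigma=\frac{\delta}{\varepsilon-1},\qquad A=\hat A+i\sigma I,\qquad H=I,\qquad Q=S-A-A^\top .$$
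Then $Q=I$ in the first case and $Q=S+\mathrm{diag}(2,4)$ in the second. Both are positive definite, and both systems are observable.

The last entry of $A$ has imaginary part $\delta+\sigma=\varepsilon\sigma$. With $r=2k-1$, Proposition 2 gives, for almost every $U(0)$,
$$\Pi(t/\varepsilon)=e^{i(\sigma t+\varphi)}\Pi_0e^{-i(\sigma t+\varphi)}$$
for some phase $\varphi$, where $\Pi_0$ projects onto $\mathbb C^{k-1}\oplus\mathbb R$. In the frame rotating with $e^{i(\sigma t+\varphi)}$, the system with matrix $A-\Pi(t/\varepsilon)S$ has the constant matrix $\hat F=\hat A-\Pi_0S$.

In the first case, $\hat F=\left[\begin{smallmatrix}-2&-2\\2&1\end{smallmatrix}\right]$ has trace $-1$ and determinant $2$, so it is Hurwitz. In the second case, a Schur complement gives
$$\det\hat F=\det\begin{bmatrix}-2&-2&-20&0\\2&-2&0&-20\\-20&0&-402&10\\0&0&-10&-2\end{bmatrix}=8\det\begin{bmatrix}-302&-90\\-10&-2\end{bmatrix}=-2368 .$$
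A real $4\times4$ matrix with negative determinant has a positive eigenvalue. Thus $M=\exp(2\pi\hat F/|\sigma|)$ has spectral radius below one in the first case and above one in the second.

Now consider any system close to one of these two. Then $E=A+A^\top+Q-S$ is small, and (5) becomes
$$\dot\rho=\rho\,u^\top Eu+(1-\rho)(u^\top Qu+\rho\,u^\top Su).$$
The right side is at most $\rho\|E\|-(\rho-1)q$ for $\rho\ge1$, and at least $-\rho\|E\|+(1-\rho)q$ for $\rho\le1$. Hence
$$\limsup_{t\to\infty}\|R(t)-I\|\le\frac{\|E\|}{q-\|E\|}. \tag{12}$$

The last two eigenvalues of the perturbed $A$ remain a nonreal pair, strictly to the left of any others. By Proposition 2, $\mathcal L_\infty$ is almost surely the dominant invariant subspace of dimension $n-2$ plus a line in the plane of this pair. The group $e^{A_E\tau}$ moves that line periodically through all lines of the plane. Up to a time shift, $\Pi$ is therefore a single periodic function. This function and its period depend continuously on $A$.

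Fix a neighborhood of $M$, and divide the time axis into full rotation periods starting at a suitable phase. By (6) and (12), for a sufficiently small perturbation of the system, the transition matrices of $F$ over all late periods lie in that neighborhood.

If the spectral radius of $M$ is below one, products of matrices near $M$ contract in an adapted norm. Then $F$ is UES, which proves part 1. If it is above one, matrices near $M$ preserve and expand a cone around the spectral subspace of the eigenvalues of maximal modulus. Then $\|\Phi(t,t_1)\|$ grows exponentially for some $t_1>0$. Since $V(t)\ge\Phi(t,t_1)V(t_1)\Phi(t,t_1)^\top$ and $V(t_1)>0$, part 2 follows. ∎

In part 2 the plant is stable, so even the zero gain has bounded error. This is consistent with [5], because $r$ splits a conjugate pair. It shows that the gap condition should be checked before the Oja flow is accelerated.

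## V. Accuracy for isotropic systems

We finally quantify the cost of a small rank. Call the system *isotropic* if
$$A=aI+\Omega,\quad \Omega^\top=-\Omega,\qquad Q=qI,\qquad S=sI,$$
with $a\in\mathbb R$ and $s>0$. For $\theta=r/n$, let
$$v_\theta=\frac{a+\sqrt{a^2+\theta qs}}{\theta s},$$
which is the positive root of $\theta sv^2=2av+q$. The steady Kalman–Bucy covariance is $v_1I$.

**Theorem 5.** Consider an isotropic system.

1. Every continuous deterministic gain with $\mathrm{rank}\,K(t)\le r$ for all $t$ satisfies
$$\liminf_{t\to\infty}\mathrm{Tr}\,V(t)\ge nv_\theta .$$
2. Suppose that $\Omega$ has simple spectrum. There is $U(0)\in\mathrm{St}(r,n)$ such that the LRKB filter with $R(0)=v_\theta I$ and $\kappa=1+(1-\theta)sv_\theta^2/q$ satisfies
$$\limsup_{t\to\infty}\|V(t)-v_\theta I\|=O(\varepsilon)\qquad(\varepsilon\to0).$$

*Proof.* 1) From (2), with $\|\cdot\|_{\rm F}$ the Frobenius norm,
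$$\frac d{dt}\mathrm{Tr}\,V^{-1}=-2a\,\mathrm{Tr}\,V^{-1}-q\,\mathrm{Tr}\,V^{-2}+ns-\|V^{-1}K-D^\top\|_{\rm F}^2 .$$
The matrix $D^\top$ has $n$ singular values equal to $\sqrt s$, and $V^{-1}K$ has rank at most $r$. By the Eckart–Young theorem [18], the squared norm is at least $(n-r)s$.

Put $\zeta=\mathrm{Tr}\,V^{-1}/n$. The Cauchy–Schwarz inequality gives $\dot\zeta\le-2a\zeta-q\zeta^2+\theta s$, so $\limsup_{t\to\infty}\zeta\le1/v_\theta$. It also gives $\mathrm{Tr}\,V\ge n/\zeta$, which proves the bound.

2) Take an orthonormal basis in which $\Omega$ is block diagonal, with blocks of size at most two. By the Schur–Horn theorem [18], there is a real orthogonal projection $\Pi_0$ of rank $r$ whose diagonal entries in this basis all equal $\theta$. Choose $U(0)U(0)^\top=\Pi_0$.

Every unit eigenvector $\psi$ of $\Omega$ satisfies $\psi^\dagger\Pi_0\psi=\theta$. Since the spectrum is simple, $UU^\top=e^{\Omega t/\varepsilon}\Pi_0e^{-\Omega t/\varepsilon}$ is a trigonometric polynomial in $t/\varepsilon$ with mean $\theta I$. Consequently,
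$$N(t):=\int_0^t(\theta I-UU^\top)\,dt'=O(\varepsilon)$$
uniformly in $t$.

The chosen $\kappa$ makes $R\equiv v_\theta I$ a solution of (4). Thus $F=A-sv_\theta UU^\top$, and
$$\int_t^{t+h}(F+F^\top)\,dt'=-2h\sqrt{a^2+\theta qs}\;I+O(\varepsilon).$$
By Lemma 1 with $X=I$ and a fixed small $h$, the matrix $F$ is UES with constants independent of small $\varepsilon$.

Put $E=V-v_\theta I-sv_\theta^2N$. Using (1) and $2av_\theta+q=\theta sv_\theta^2$, we find
$$\dot E=FE+EF^\top+sv_\theta^2(FN+NF^\top).$$
The forcing term is $O(\varepsilon)$, so $\limsup_{t\to\infty}\|E\|=O(\varepsilon)$. ∎

For a lossless system, $a=0$. The optimal inflation is then $\kappa=n/r$, and $v_\theta/v_1=\sqrt{n/r}$.

## VI. Conclusion

Without a spectral gap, the speed of the Oja flow can decide whether the LRKB filter is stable. For positive definite process noise, (8) and (9) replace the number of unstable eigenvalues as lower bounds on the rank. A fast flow attains them with inflation when $C$ is injective on the unstable subspace, and without inflation for detectable dissipative systems. Detuning can also make the filter diverge for a stable plant.

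The savings have limits. For generic $A$ and generic initial values, at most one direction is saved. Larger savings require special initial values or eigenvalues with equal real parts, as in undamped models. It remains open to give explicit bounds on $\varepsilon_0$, and to find the minimal rank for exponentially unstable systems whose output matrix is not injective on the unstable subspace.
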